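# A SHORT PROOF THAT FIXMATCH OUTPERFORMS PSEUDO-LABELING IN A SHARED-FEATURE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proves that, in a ReLU patch model, FixMatch has higher pseudo-label precision, lower classification error, and lower linear-probe error than Pseudo-Labeling on an explicit interval of training times. That proof controls parameters and confidence gates together by a first-failure argument, and it times the two learners separately. We give a shorter, self-contained proof. We solve one truncated differential equation, common to both learners, with at most three prescribed switches. We then check that its solution obeys the confidence rule. Every estimate becomes unconditional, and every time bound is a distance divided by a speed. We obtain the same conclusions, with the same constants and on the same interval, from a subset of the original hypotheses.

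## 1 INTRODUCTION

Pseudo-Labeling trains a classifier on its own confident predictions (Lee, 2013). FixMatch fits those predictions on strongly augmented inputs (Sohn et al., 2020). Anonymous (2026), called *the source* below, introduces a model in which this difference provably changes the learned representation. Its main result, Theorem 2, compares the two learners at equal training times.

The difficulty in that theorem is circular dependence. The gradient depends on which samples are selected, selection depends on the range of the parameters, and that range is bounded through the gradient. The source closes this circle by showing that none of its state bounds and gate conditions can be the first to fail.

Our observation is that the circle can be avoided. The edges of the model's cooccurrence tree can enter training in only one order, so we prescribe that order. We also evaluate the vector field at the nearest point of a fixed box, so its bounds hold everywhere. The resulting path can be analyzed without the confidence rule, which is checked once at the end.

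This note makes three contributions.

First, we prove the theorem by one construction that covers both learners and also gives existence and uniqueness of their trajectories.

Second, we remove eight of the source's parameter inequalities.

Finally, as a supplement, we shorten and slightly sharpen the source's separate result that incorrect selections delay correct ones.

## 2 RELATED WORKS

**Theory of Self-Training.** Chen et al. (2020) give conditions under which self-training avoids spurious features. Frei et al. (2021) show that it turns weak classifiers into strong ones in mixture models. Wei et al. (2021) study consistency regularization under expansion assumptions, and Li et al. (2025) compare the features learned by FixMatch and by supervised learning. We use none of these results.

**The Closest Work.** The only earlier proof of the theorem that we know is in the source's Appendix B. The model, the statement, and the constants come from there. So do the reduced equation, the rate estimates behind the constants, the derivative of the candidate group's margin, and the optimal linear readout. We derive all of these again. What is new is the construction that joins them.

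**Tools for Gradient Flow.** The reduction to one scalar per neuron reflects the balancing law for homogeneous networks (Du et al., 2018, Theorem 2.1). Wang & Ma (2023) analyze a discontinuous ReLU gradient flow phase by phase. Truncating a vector field and then showing that the truncation is inactive is a classical device. Our main proof cites one fact: an equation with locally Lipschitz right side has a unique local solution, which is global if the right side is bounded (Hartman, 1964).

## 3 THE MODEL AND THE COMPARISON THEOREM

### 3.1 A COMMON MODEL FOR BOTH LEARNERS

**Population.** An input has patches $x_j^\pm\in\mathbb R^2$ on four semantic pathways $j=0,1,2,3$ and one spurious pathway $j=s$. Pathway $0$ is the root. Let $u_0=(1,1)^\top$ and $q_0=(0,1)^\top$. The label $Y=\pm1$ is uniform within each group below, and unlisted patches are zero. The masses are positive and sum to one.

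| Group | Nonzero patches | Mass |
|---|---|---|
| Seed | $x_0^Y=x_s^Y=u_0$ | $\pi_0$ |
| Edge $ij\in\{01,02,13\}$ | $x_i^Y=x_j^Y=u_0$ | $\pi_e$ each |
| Evaluation $j\in\{0,1,2,3\}$ | $x_j^Y=q_0$ | $\pi_T/4$ each |
| Initial error | $x_0^Y=x_s^{-Y}=u_0$ | $\nu$ |
| Candidate | $x_0^Y=u_0,\ x_s^{-Y}=\rho u_0$ | $\omega$ |

**Network and training.** The logit is
$$f_\Theta(x)=\sum_j\Big(a_j^+[\langle w_j^+,x_j^+\rangle]_+-a_j^-[\langle w_j^-,x_j^-\rangle]_+\Big).\tag{1}$$
The representation $Z(x)$ is the vector of its ten ReLU outputs. The prediction and pseudo-label $\widetilde Y$ is the sign of $f_\Theta(X)$, with zero sent to $+1$. A sample is selected when $|f_\Theta(X)|\ge\kappa$, where $\kappa>0$. For $\alpha\ge0$, $\lambda>0$, and $\ell(z)=\log(1+e^{-z})$, the loss is
$$\alpha\,\mathbb E\big[\ell(Yf_\Theta(X))\mid\text{seed}\big]+\lambda\,\mathbb E\big[\mathbf 1\{X\text{ selected}\}\,\ell(\widetilde Yf_\Theta(X'))\big].\tag{2}$$
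The view $X'$ independently keeps each semantic patch with probability $p$ and the spurious patch with probability $p'$. The learners differ only in these two numbers:

- FixMatch ($m=F$) has $(p,p')=(p_r,1-p_d)$, with $p_r,p_d\in(0,1]$.
- Pseudo-Labeling ($m=P$) has $(p,p')=(1,1)$.

As in the source, training is piecewise smooth gradient flow. Precisely, a *trajectory* on $[0,H]$ is a continuous path for which every $t<H$ begins an interval $[t,t')$ with two properties. The selected samples and their pseudo-labels are constant there, and $\Theta$ follows the negative gradient of (2) with them held fixed. Appendix B.2 shows that an almost-everywhere definition gives the same path.

**Initialization.** Fix $h=\kappa/2$, $0<\varepsilon<\delta<h$, $M>0$, and $0<\zeta<\kappa$. Put $b=\kappa-\varepsilon>h$ and $\rho=(\kappa+\delta-\zeta)/M$. For a positive vector $\beta=(\beta_0,\beta_1,\beta_2,\beta_3,\beta_s)$, define $\Theta(\beta)$ by
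$$a_j^\pm=a_j=\big(\beta_j/\sqrt2\big)^{1/2},\qquad w_j^\pm=\frac{a_j}{\sqrt2}\,u_0+\frac{d_j}{2}(1,-1)^\top,\tag{3}$$
where $d_s=0$ and $d_j=(\sqrt2h)^{1/2}$ otherwise. Then $a_j\langle w_j^\pm,u_0\rangle=\beta_j$. Both learners start at $\Theta(\delta,\varepsilon,\varepsilon,\varepsilon,M)$.

We write $S=\beta_s$. The candidate's wrong-label margin is $q=\rho S-\beta_0$, which starts at $\kappa-\zeta$.

### 3.2 CONSTANTS AND CONDITIONS

This subsection restates the source's constants. Set
$$r(z)=\frac1{1+e^z},\qquad \varphi_\theta(x,y)=(1-\theta)r(x)+\theta r(x+y),$$
and let $C=\alpha+\lambda\pi_0$, $N=\lambda\nu$, $K_F=0$, and $K_P=\lambda\omega r(\kappa)$. Choose $H>0$, $U>b$, and $V>M$. With $(p,p')$ taken from learner $m$, the range constants are
$$\begin{aligned}
E_m&=\lambda\pi_e\,p\,\varphi_p(\varepsilon,\varepsilon),\\
A_m&=\alpha r(M+\varepsilon)+\lambda\pi_0\,p\,\varphi_{p'}(\varepsilon,M)+2E_m,\\
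B_m&=\alpha r(M+\varepsilon)+p'\big[\lambda\pi_0\varphi_p(M,\varepsilon)+N\varphi_p(M,-U)\big]+\rho K_m,\\
U_m&=\delta+\sqrt2UA_mH,\qquad V_m=M+\sqrt2VB_mH,\\
L_F(x)&=\lambda p_r\big[p_d\pi_0r(x)-\nu r(-x)\big],\\
L_P(x)&=Cr(V+x)-Nr(M-x)-K_P.
\end{aligned}\tag{4}$$
The speeds are
$$\begin{aligned}
D_F&=\sqrt2\delta L_F(U), & D_E&=\sqrt2\varepsilon\lambda\pi_ep_r\,r(2U),\\
D_P^-&=\sqrt2\delta L_P(b), & D_P^+&=\sqrt2bCr(M+\delta),\\
D_L^-&=\sqrt2\varepsilon\lambda\pi_e\,r(U+b), & D_L^+&=\sqrt2b\lambda\pi_e\,r(\kappa),
\end{aligned}\tag{5}$$
together with $E_q=2\sqrt2U_P\lambda\pi_e\,r(\kappa)$ and
$$L_q=\sqrt2\big[(\rho M-U_P)Cr(V_P+U_P)+(\rho M+\delta)Nr(V_P-\delta)\big].$$
The times are
$$\begin{gathered}
T_0=\frac{b-\delta}{D_P^+},\qquad T_a=\frac{\zeta}{L_q},\qquad \underline T_{P,\rm far}=T_0+\frac{b-\varepsilon}{D_L^+},\\
\overline T_F=\frac{b-\delta}{D_F}+\frac{2(b-\varepsilon)}{D_E},\qquad \overline T_P=\frac{b-\delta}{D_P^-}+\frac{h-\varepsilon}{D_L^-}.
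\end{gathered}\tag{6}$$

We assume the following, all of which appear in the source's Appendix B.3.

- **(C1)** $U_m<U$ and $V_m<V$ for $m=F,P$.
- **(C2)** $U<M-\kappa$ and $U<\rho M$.
- **(C3)** $L_P(U)>0$ and $\rho VB_F<\delta L_F(U)$.
- **(C4)** $\zeta<L_qT_0$ and $\zeta<L_qH-E_q(H-T_0)$.

Both functions $L_m$ are decreasing, and (C3) makes them positive for $x\le U$. Conditions (C1) and (C2) give $L_q>0$. Thus every denominator in (6) is positive.

### 3.3 THE TWO LEARNERS AT A COMMON TIME

Let $c_m$ and $e_m$ be the masses selected with correct and incorrect pseudo-labels, and let $Q_m=c_m/(c_m+e_m)$. Let $\mathcal R_m$ be the network's error, and $\mathcal R_{\rm lin}(Z)$ the least error of an affine classifier on $Z$. Call an evaluation group *active* if its representation is nonzero. Initially no edge is selected and no evaluation group is active.

**Theorem 1** (Theorem 2 of the source, under fewer hypotheses)**.** *Assume (C1)–(C4). Each learner has exactly one trajectory on $[0,H]$. Let $t\le H$ satisfy*
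$$\max(\overline T_F,\overline T_P,T_a)<t<\underline T_{P,\rm far}.$$
*At time $t$, FixMatch selects all three edges and has all four evaluation groups active. Pseudo-Labeling selects exactly the edges $01,02$ and has exactly the groups $0,1,2$ active. Moreover,*
$$\begin{aligned}
c_F&=\pi_0+3\pi_e>\pi_0+2\pi_e=c_P, & e_F&=\nu<\nu+\omega=e_P,\\
Q_F&>Q_P, & \mathcal R_F&=\nu+\omega<\nu+\omega+\pi_T/8=\mathcal R_P,\\
\mathcal R_{\rm lin}(Z^F_t)&=0, & \mathcal R_{\rm lin}(Z^P_t)&=\pi_T/8.
\end{aligned}\tag{7}$$

**Why the construction works.** A nonroot semantic pathway stays at strength $\varepsilon$ until the edge to its parent is selected. Since $b+\varepsilon=\kappa$, this happens exactly when the parent reaches $b$. Both learners therefore follow one route: $\beta_0$ travels to $b$, then $\beta_1=\beta_2$ travel to $b$, and then $\beta_3$ starts to move. On the stated interval, FixMatch has finished the third leg while Pseudo-Labeling is still on the second. Appendix A gives the complete proof.

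## 4 COMPARISON WITH THE ORIGINAL PROOF

**Steps removed.** The table compares Appendix A with the parts of the source that prove its Theorem 2.

| Task | Source | This note |
|---|---|---|
| Dynamics | Symmetry, two invariants, and separate formulas for each learner (B.2) | One substitution and one vector field |
| State bounds | A first-failure argument joining the box to four gate conditions (B.4) | Integration of bounds that hold everywhere |
| Construction of the trajectory | Switches counted through monotonicity and transversality (B.4, B.5) | At most three switches by definition |
| Times | Three analyses, with cases for an early last edge and for events beyond $H$ (B.7) | One table of speeds, valid for all $t\ge0$ |

The candidate's margin and the final risks are computed essentially as in the source (B.5, B.9).

**Hypotheses removed.** The source's $L_F$, $L_P$, and $T_0^-$ are our $L_F(U)$, $L_P(U)$, and $T_0$; the first identification uses $r(-x)=e^xr(x)$. Conditions (C1)–(C3) are contained in its (60)–(64), and (C4) is contained in its (69). We do not assume:

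- the second inequality of its (60), for either learner;
- $L_F>0$ or $\gamma(U)<\kappa$;
- $0<L_q$, $L_q<E_q$, or $T_0^-<H$;
- $C\ge Ne^{2b}$.

Its remaining condition (67) only makes the interval nonempty. Theorem 1 therefore contains the source's Theorem 2 and Proposition 3.

## 5 CONCLUSION

In this model, FixMatch and Pseudo-Labeling admit the edges in the same order and at different speeds. Building that order into a truncated equation separates the estimates from the confidence rule. The comparison then needs one set of bounds on a box, one table of speeds, and one check for each population group.

## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendix A proves Theorem 1 without numerical computation and without using Appendix B. The source's Appendix B.10 reports parameters that satisfy its conditions, and hence ours. We did not recompute that example, and no proof here depends on it.

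## REFERENCES

Anonymous. Why weak-to-strong consistency regularization enables FixMatch to outperform Pseudo-Labeling: A feature-learning perspective. Submission to ICLR 2027, 2026.

Yining Chen, Colin Wei, Ananya Kumar, and Tengyu Ma. Self-training avoids using spurious features under domain shift. *arXiv:2006.10032*, 2020.

Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *arXiv:1806.00900*, 2018.

Spencer Frei, Difan Zou, Zixiang Chen, and Quanquan Gu. Self-training converts weak learners to strong learners in mixture models. *arXiv:2106.13805*, 2021.

Philip Hartman. *Ordinary Differential Equations*. Wiley, 1964.

Dong-Hyun Lee. Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. In *ICML Workshop on Challenges in Representation Learning*, 2013.

Jingyang Li, Jiachun Pan, Vincent Y. F. Tan, Kim-Chuan Toh, and Pan Zhou. Towards understanding why FixMatch generalizes better than supervised learning. In *ICLR*, 2025.

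Kihyuk Sohn, David Berthelot, Chun-Liang Li, Zizhao Zhang, Nicholas Carlini, Ekin D. Cubuk, Alex Kurakin, Han Zhang, and Colin Raffel. FixMatch: Simplifying semi-supervised learning with consistency and confidence. In *NeurIPS*, 2020.

Mingze Wang and Chao Ma. Understanding multi-phase optimization dynamics and rich nonlinear behaviors of ReLU networks. *arXiv:2305.12467*, 2023.

Colin Wei, Kendrick Shen, Yining Chen, and Tengyu Ma. Theoretical analysis of self-training with deep networks on unlabeled data. In *ICLR*, 2021.

## A PROOF OF THEOREM 1

### A.1 ONE VECTOR FIELD FOR BOTH LEARNERS

A *mode* is a set $G$ of undirected edges and a bit $\chi$, with $\chi=0$ for FixMatch. Its loss is (2) with the following prescribed selection. The seed and the edges in $G$ have label $Y$. The initial error group has label $-Y$, as does the candidate if $\chi=1$. Nothing else is selected.

Define
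$$\begin{aligned}
\eta_j&=\lambda\pi_e\,p\sum_{i:\,ij\in G}\varphi_p(\beta_j,\beta_i),\qquad k=\chi\lambda\omega\,r(\max(q,\kappa)),\\
g_0&=\alpha r(S+\beta_0)+p\big[\lambda\pi_0\varphi_{p'}(\beta_0,S)-N\varphi_{p'}(-\beta_0,S)\big]-k+\eta_0,\\
g_s&=\alpha r(S+\beta_0)+p'\big[\lambda\pi_0\varphi_p(S,\beta_0)+N\varphi_p(S,-\beta_0)\big]+\rho k,\\
g_j&=\eta_j\qquad(j=1,2,3).
\end{aligned}\tag{8}$$

**Lemma 2.** *The loss of each mode is smooth near every $\Theta(\beta)$. Suppose a positive path solves $\dot\beta_j=\sqrt2\beta_jg_j$, with $q\ge\kappa$ if $\chi=1$. Then $\Theta(\beta(t))$ follows the negative gradient of that loss.*

*Proof.* Every nonzero training patch is a positive multiple of $u_0$, and $\langle w_j^\pm,u_0\rangle=\sqrt2a_j>0$. Near $\Theta(\beta)$, the loss is therefore a smooth function of the ten products $a_j^\pm\langle w_j^\pm,u_0\rangle$.

Each training sample has two nonzero patches. Suppose one is kept and contributes $x$ to the margin, while the other contributes $y$ and is kept with probability $\theta$. The mean of $-\ell'=r$ is then $\varphi_\theta(x,y)$. Summing over groups shows that the derivative of the loss in either product on pathway $j$ is $-g_j/2$. The factor $1/2$ arises because only one class of a group uses a given channel.

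By the chain rule, the negative gradient is $a_jg_j/\sqrt2$ in $a_j^\pm$ and $a_jg_ju_0/2$ in $w_j^\pm$. Differentiating (3) along the path gives the same values. ∎

### A.2 A TRUNCATED PATH WITH PRESCRIBED SWITCHES

On the box $\Omega=[\delta,U]\times[\varepsilon,U]^3\times[M,V]$, every mode satisfies
$$0<L_m(\beta_0)\le g_0\le A_m,\qquad 0\le g_1,g_2,g_3\le A_m,\qquad 0\le g_s\le B_m.\tag{9}$$
Indeed, $r$ and $\varphi_\theta$ are positive and nonincreasing in each argument. Also $0\le k\le K_m$, and $0\le\eta_j\le2E_m$ because a pathway meets at most two edges. For the upper bounds, drop the negative terms in (8) and lower each argument to its value in (4). For the lower bound on $g_0$, use $M\le S\le V$ when $m=P$. When $m=F$, use $\varphi_{p'}(\beta_0,S)\ge p_dr(\beta_0)$ and $\varphi_{p'}(-\beta_0,S)\le r(-\beta_0)$.

**Construction.** Let $\hat\beta$ be the point of $\Omega$ nearest to $\beta$. Starting from $(\delta,\varepsilon,\varepsilon,\varepsilon,M)$ with $G=\varnothing$ and $\chi=0$, solve
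$$\dot\beta_j=\sqrt2\,\hat\beta_j\,g_j(\hat\beta).\tag{10}$$
Make the following switches, and never undo them:

- At the first time $t_1$ with $\beta_0=b$, add $01$ and $02$ to $G$.
- At the first time $t_2$ with $\beta_1=b$, add $13$ to $G$.
- For Pseudo-Labeling only, at the first time $t_a$ with $q=\kappa$, set $\chi=1$.

A time that is never reached is $\infty$. In each mode the right side of (10) is bounded and Lipschitz, so the path exists for all $t\ge0$. By (9), every coordinate is nondecreasing. Integrating the upper bounds and using (C1) gives
$$\beta_0,\dots,\beta_3\le U_m<U,\qquad S\le V_m<V\qquad(0\le t\le H).\tag{11}$$
Hence $\hat\beta=\beta$ on $[0,H]$.

**Speeds.** By (8), $\beta_1=\beta_2=\varepsilon$ until $t_1$, and $\beta_3=\varepsilon$ until $t_2$. Between these times, $\beta_1$ and $\beta_2$ solve the same scalar equation, so they stay equal. The speeds satisfy:

| Interval | Coordinate | FixMatch | Pseudo-Labeling |
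|---|---|---|---|
| $[0,t_1)$ | $\beta_0$, from $\delta$ to $b$ | $\ge D_F$ | in $[D_P^-,D_P^+]$ |
| $[t_1,t_2)$ | $\beta_1=\beta_2$, from $\varepsilon$ to $b$ | $\ge D_E$ | in $[D_L^-,D_L^+]$ |
| $[t_2,\infty)$ | $\beta_3$, from $\varepsilon$ | $\ge D_E$ | not needed |

The first row follows from (9) and $\delta\le\hat\beta_0\le b$. Its upper bound uses $\eta_0=0$, which gives $g_0\le Cr(M+\delta)$ for Pseudo-Labeling.

In the other rows, the listed pathway $j$ meets just one edge $ij\in G$, so its speed is $\sqrt2\hat\beta_j\lambda\pi_e\,p\,\varphi_p(\hat\beta_j,\hat\beta_i)$. The last factor is always at least $r(2U)$. For Pseudo-Labeling in the second row, it equals $r(\hat\beta_0+\hat\beta_1)$, with $\kappa\le\hat\beta_0+\hat\beta_1\le U+b$.

Dividing distances by speeds gives
$$\begin{aligned}
F:&\quad t>t_2,\quad \beta_0,\dots,\beta_3\ge b>h &&\text{if } t>\overline T_F,\\
P:&\quad t_1<t<t_2,\quad \beta_0,\beta_1,\beta_2>h>\beta_3 &&\text{if } \overline T_P<t<\underline T_{P,\rm far}.
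\end{aligned}\tag{12}$$
It also gives $t_1\ge T_0$ for Pseudo-Labeling.

### A.3 THE PATH OBEYS THE CONFIDENCE RULE

We check that, for $t\le H$, the actual selections and pseudo-labels at $\Theta(\beta(t))$ are those of the prescribed mode.

**Seed and initial error.** Their margins for the prescribed labels are $S+\beta_0$ and $S-\beta_0$. Both are at least $M-U>\kappa$.

**Edges.** Edge $ij\in\{01,02,13\}$ has true-label margin $\beta_i+\beta_j>0$. Before it joins $G$, we have $\beta_i<b$ and $\beta_j=\varepsilon$, so the margin is below $\kappa$. From then on the margin is at least $b+\varepsilon=\kappa$.

**Evaluation groups.** By (3), the only possibly nonzero activation of group $j$ is
$$[\langle w_j^Y,q_0\rangle]_+=2^{-3/4}\big[\sqrt{\beta_j}-\sqrt h\big]_+.$$
The group is thus active exactly when $\beta_j>h$. Its true-label margin lies in $[0,\beta_j/2]$. Since $\beta_j<U<\rho M<2\kappa$, it is never selected.

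**Candidate.** Its prediction is wrong throughout, because $q\ge\rho M-U>0$. For FixMatch, (9) and (C3) give $\dot q\le\sqrt2\big(\rho VB_F-\delta L_F(U)\big)<0$, so it is never selected.

For Pseudo-Labeling, (8) gives
$$\dot q/\sqrt2=qCr(S+\beta_0)+(\rho S+\beta_0)Nr(S-\beta_0)+(\rho^2S+\beta_0)k-\beta_0\eta_0.\tag{13}$$
By (11), the first two terms sum to at least $L_q/\sqrt2$. The third is nonnegative. The product $\beta_0\eta_0$ vanishes before $T_0$, and it never exceeds $E_q/\sqrt2$ because edges in $G$ have margin at least $\kappa$.

So before $T_0$, the margin $q$ increases from $\kappa-\zeta$ at rate at least $L_q$. For $T_0\le t\le H$,
$$q(t)-\kappa\ge-\zeta+L_qt-E_q(t-T_0)>0,$$
since this affine function is positive at both endpoints by (C4). On $[0,H]$, we conclude that $q\ge\kappa$ exactly when $t\ge t_a$, and that this holds whenever $t\ge T_a$.

**Identification.** These checks and Lemma 2 show that $\Theta(\beta(t))$ is a trajectory on $[0,H]$. Suppose another trajectory agrees with it up to a time $t<H$. Both have the same mode at $t$, and hence just after $t$. The loss of that mode is smooth nearby, so they agree for a while longer. By continuity, they agree on all of $[0,H]$.

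### A.4 SELECTED MASSES AND RISKS

Let $t$ be as in the theorem. Equation (12) and Appendix A.3 identify the selected edges and the active groups. Both learners select the seed correctly and the initial error group incorrectly. Only Pseudo-Labeling selects the candidate, and it does so incorrectly. This gives $c_m$ and $e_m$ in (7). From $c_F>c_P$ and $e_F<e_P$ we get $Q_F>Q_P$.

Let $n$ be the number of inactive evaluation groups. Each has $Z=0$ for both labels, so it costs every classifier on $Z$ exactly $\pi_T/8$. Elsewhere, the network is wrong precisely on the initial error and candidate groups.

Now consider the linear readout that adds the semantic activations in channel $+$ and subtracts those in channel $-$. Every sample outside the inactive groups has a positive semantic activation in channel $Y$ and none in channel $-Y$, so this readout classifies it correctly. Therefore
$$\mathcal R_m=\nu+\omega+n\pi_T/8,\qquad \mathcal R_{\rm lin}(Z_t^m)=n\pi_T/8.$$
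By (12), $n=0$ for FixMatch and $n=1$ for Pseudo-Labeling. This proves Theorem 1. ∎

## B TWO SUPPLEMENTS

### B.1 THE DELAY CAUSED BY THE CANDIDATE GROUP

The source uses $C\ge Ne^{2b}$ for a result outside its Theorem 2: the candidate delays Pseudo-Labeling's first edge (its Appendix B.6). That proof combines a planar comparison argument with a Grönwall estimate. Using $\beta_0$ as the clock makes the problem scalar and removes the hypothesis.

**Proposition 3.** *Assume (C1)–(C4) and $\overline T_P\le H$. Let $t_1$ be Pseudo-Labeling's first edge time, and let $T_{\rm ex}$ be the same time when the candidate's loss is omitted. With $\mu=\sqrt2\delta\lambda\omega\,r(\rho V-\delta)$,*
$$t_1-T_{\rm ex}\ge\mu\,(T_0-T_a)/D_P^+>0.$$

*Proof.* Appendix A also applies with the third switch omitted. In both runs, therefore, $x=\beta_0$ increases strictly from $\delta$ to $b$ before time $H$. Without the candidate, the equations on this leg are
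$$\begin{aligned}
\dot x&=\Phi_0(x,S):=\sqrt2x\,[Cr(S+x)-Nr(S-x)],\\
\dot S&=\Phi_s(x,S):=\sqrt2S\,[Cr(S+x)+Nr(S-x)].
\end{aligned}$$
On $[\delta,b]\times[M,V]$ we have $0<\Phi_0\le D_P^+$, so $Cr(S+x)>Nr(S-x)$. Also $1-r(S+x)>1-r(S-x)$. Multiplying these inequalities and using $r'=-r(1-r)$ gives $\partial_S\Phi_0<0$.

View $S$ as a function of $x$. The candidate lowers $\dot x$ and raises $\dot S$. The actual run thus satisfies $dS/dx\ge\Phi_s/\Phi_0$, while the other run, $S_{\rm ex}$, satisfies equality. A supersolution of a scalar Lipschitz equation stays at or above the solution with the same initial value (Hartman, 1964, Chapter III). Hence $S(x)\ge S_{\rm ex}(x)$.

Put $v(x)=\Phi_0(x,S_{\rm ex}(x))$. Since $q\le\rho V-\delta$, the actual run has $\dot x\le v(x)-\mu\mathbf 1\{t\ge t_a\}$. Using $t_a\le T_a<T_0\le t_1$,
$$T_{\rm ex}=\int_\delta^b\frac{dx}{v(x)}=\int_0^{t_1}\frac{\dot x}{v(x)}\,dt\le t_1-\frac{\mu\,(T_0-T_a)}{D_P^+}.\qquad∎$$

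In place of $d=T_0-T_a$, the source's bound (89) has the smaller quantity $(1-e^{-L_dd})/L_d$, for a constant $L_d>0$.

### B.2 ALMOST-EVERYWHERE SOLUTIONS

Uniqueness also holds among absolutely continuous paths that satisfy the gradient equation almost everywhere. Suppose such a path agrees with ours up to $t<H$. If $t$ is not a switching time, no sample is at the threshold, so the equation is smooth nearby.

At a switching time, the samples at the threshold are the root edges, or edge $13$, or the candidate. If none of them is counted in the loss, their margins have positive derivative, by the table of speeds or by (13). Counting any of them can only increase these derivatives, because any neuron shared by two such samples enters both margins with the same sign.

By continuity, these derivatives stay positive near $\Theta(\beta(t))$ whichever of the samples are counted. The other path therefore crosses the threshold at once. It then solves the same smooth equation as ours, so the two paths continue to agree.
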